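# A Sampling Theorem for Distributed Inference in Ultra-High Dimensional Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper describes what machines with limited communication can learn about the nuisance parameter of a sparse regression. We consider Gaussian linear regression with $n$ observations on $k$ machines, a well conditioned design, a uniformly random support, and $d\ge n^{C_0}$ nuisance covariates, where $C_0$ is a large absolute constant. Every protocol that exchanges $B$ bits, in any number of rounds, can be simulated in total variation from the response, the covariate of interest, and a random sample of the nonzero nuisance coefficients. For an orthogonal nuisance design, a coefficient with local signal-to-noise ratio $\mu=o(1/\sqrt{\log n})$ enters this sample with probability $1-2^{-(1+o(1))\mu^2B/d}$. The constant is attained when the coefficients share a known value that the full data can detect.

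We draw two consequences. First, the divide and conquer limit of $\sqrt n/(s\log d)$ machines, where $s$ is the sparsity, is optimal in order among protocols with $sB\le d^{1-\epsilon}$, provided each machine has $s\log d$ observations. Second, for orthogonal nuisance designs with $s\le\sqrt n/\log d$, one two-round confidence interval is optimal at every list of nuisance coefficients that uses at most half the allowed sparsity and energy. This holds up to logarithmic factors in the budget and the local sample size.

## 1 Introduction

Large regression datasets are often stored in pieces, and moving the pieces can cost more than analyzing them. The divide and conquer (DC) approach computes a statistic on each of $k$ subsamples and aggregates the results. Its theory has mostly asked how large $k$ may be before the split affects the accuracy of a given procedure.

Battey, Fan, Liu, Lu and Zhu (2015) answered this question for their tests of one coefficient in a sparse regression. Their Wald statistic needs a few numbers from each machine, and it retains the full sample accuracy when $k=o(\sqrt n/(s\log d))$. The restriction comes from the nuisance parameter, whose estimation leaves a bias that averaging does not remove. Behind their result lies a question that refers to no particular statistic: what information about the nuisance parameter is lost when the data are split, and how much of it does further communication restore?

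We answer this question for Gaussian designs with a uniformly random support and $d\ge n^{C_0}$. A budget of $B$ bits yields no more than a *size-biased random sample* of the nonzero nuisance coefficients. Each coefficient is either seen or missed, independently of the others, and the missed ones leave no trace, even in aggregate. This is a comparison of experiments in Le Cam's sense, so it applies at once to all tests, estimators and confidence sets for functions of those coefficients. We also give protocols that draw such a sample when the nuisance covariance is known. One attains the exact constant for equal coefficients and an orthogonal design. The other handles arbitrary coefficients at a logarithmic loss.

Two results on inference follow. The first is a converse to the theorem of Battey et al., including its logarithm. The second, for orthogonal nuisance designs, determines the length of the best honest confidence interval as a function of the nuisance coefficients. In particular, suppose an interval of length $O(n^{-1/2})$ is to be honest over the sparsity range $s\le\sqrt n/\log d$. Once $k\gg\log d\log n$, it costs at least of order $dk/\sqrt n$ bits, even when all nuisance coefficients vanish.

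Other distributed methods for sparse regression include those of Lee et al. (2017), Jordan, Lee and Yang (2019), Yu, Chao and Cheng (2022), and Fonseca and Nadler (2023). Communication lower bounds appear in Shamir (2014), Braverman et al. (2016), Dagan and Shamir (2018), Acharya et al. (2022), and Szabó, Vuursteen and van Zanten (2023). The closest is the distributed data processing inequality of Braverman et al., which bounds the Hellinger distance between two transcript laws up to a constant. Our theorem reproduces the entire transcript law, also when the protocol detects many coefficients. Steinhardt, Valiant and Wager (2016) simulate protocols by statistical queries, with a tolerance exponentially small in the number of bits per example. Our least favorable parameters are of the type used in the undivided problem by Ren et al. (2015) and Cai and Guo (2017).

The proof follows the plan of query-to-communication lifting (Göös, Pitassi and Watson, 2017). Its regularization step is modeled on their density-restoring partition, on the decompositions of Austin (2018), and on the clean-up step of Girish et al. (2023). The protocols use Wald's sequential test, the high-threshold quantizer of Hadar and Shayevitz (2019), precision sampling (Andoni, Krauthgamer and Onak, 2011), and Horvitz–Thompson weights.

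Section 2 sets out the model. Section 3 states the sampling theorem and its converses, and Section 4 applies them. Section 5 discusses limitations. Proofs are in Section 6, with one auxiliary lemma proved in the appendix.

## 2 Background and Notation

### 2.1 Generic Notation

We write $|\cdot|$ for the Euclidean norm, $\|\Sigma\|$ for the operator norm, and $\mathrm{av}_j=d^{-1}\sum_{j=1}^d$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. KL is the Kullback–Leibler divergence in natural units, and distances between laws are in total variation. Constants $c,C$ depend only on the number $M$ below. Throughout, $n$ is sufficiently large.

### 2.2 The Regression Model

An observation consists of a response $Y$, a covariate of interest $X$, and nuisance covariates $Z\in\mathbb R^d$. Put $W=(Y,X)^T$. Every nondegenerate centered Gaussian law can be written as
$$W\sim N(0,V),\qquad Z\mid W\sim N(\Sigma\Theta W,\Sigma),\tag{2.1}$$
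where $\Theta$ has rows $\theta_1,\dots,\theta_d\in\mathbb R^2$. With $\Omega=V^{-1}+\Theta^T\Sigma\Theta$, this is the linear model $Y=\beta_0X+\sum_j\beta_jZ_j+\varepsilon$ with
$$\beta_0=-\Omega_{12}/\Omega_{11},\qquad \beta_j=\theta_{j1}/\Omega_{11},\qquad \sigma^2=1/\Omega_{11}.$$
We call the nonzero rows of $\Theta$ *signals*. Row $j$ vanishes exactly when $\beta_j$ and the $(X,Z_j)$ entry of the inverse design covariance both vanish. The number of signals therefore combines the two sparsity levels in Battey et al.

**Condition 2.1.** The eigenvalues of $V$ lie in $[1/2,2]$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/M,M]$. There are at most $s\le n$ signals, and $\sum_j|\theta_j|^2\le1$.

**Condition 2.2.** $d\ge n^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

Condition 2.2 holds whenever $d$ grows faster than every power of $n$. We call the nuisance design *orthogonal* if $\Sigma=I$.

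### 2.3 Protocols and Samples

Each of $k$ machines holds $m=n/k$ independent observations. Machine $i$ has matrices $W^{(i)}\in\mathbb R^{m\times2}$ and $Z^{(i)}\in\mathbb R^{m\times d}$, and $\mathbf W$ collects all the $W^{(i)}$.

In a *$B$-bit protocol*, the machines write at most $B$ bits in total on a common blackboard. They may use public and private coins. The blackboard and the public coins determine who writes next. The *transcript* consists of the blackboard and the public coins.

Let $A$ be the multiset of signals. Given a function $p:\mathbb R^2\to[0,1]$, a *$p$-sample* of $A$ retains each signal $\theta$ independently with probability $p(\theta)$. It reports only the multiset of retained values. Increasing $p$ makes the sample more informative, since it can be thinned again.

## 3 The Information in a Transcript

### 3.1 Simulation of a Protocol from a Sample

Define the local signal-to-noise ratio $\mu=\mu(\theta)=\max_i|W^{(i)}\theta|$. When $m\gg\log n$, we have $\mu^2=(1+o_P(1))\,m\,\theta^TV\theta$. For a small absolute constant $c_0$, set
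$$\chi(\theta)=\|\Sigma\|\,\mu^2e^{4\mu^2+23\mu\sqrt{\log n}},\qquad
p(\theta)=\begin{cases}1-2^{-\chi(\theta)B/d},&\mu^2\le c_0\log d,\\ 1,&\text{otherwise.}\end{cases}\tag{3.1}$$

**Theorem 3.1.** Assume Conditions 2.1 and 2.2. Fix $\Sigma$, $\mathbf W$, and a $B$-bit protocol, which may depend on both. There is a Markov kernel, not depending on $A$, with the following property for every $A$. If the signals occupy uniformly random distinct positions, then the conditional law of the transcript given $\mathbf W$ is within $C/n$ of the law obtained by applying the kernel to a $p$-sample of $A$.

Consider any loss with values in $[0,1]$ that depends on the parameter through $(V,A)$. By Theorem 3.1, the risk of a protocol, averaged over positions, is matched within $C/n$ at every $(V,A)$ by a rule that sees only $\mathbf W$ and the sample. Lower bounds for such rules therefore bound the worst-case risk of protocols. The theorem places no restriction on $k$, on $B$, or on the number of rounds.

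**Remark 3.2.** The law of $W$ plays no role in Theorem 3.1. If $Y=\pm1$ is uniform and independent of $X$, the second part of (2.1) gives a logistic regression with log odds $2\sum_j\theta_{j1}Z_j-2(\Theta^T\Sigma\Theta)_{12}X$. The theorem covers this model too. Theorem 6.1 gives a version without Gaussian assumptions.

### 3.2 Protocols That Draw the Sample

We first show that the constant in (3.1) is exact for weak signals.

**Theorem 3.3.** Assume Conditions 2.1 and 2.2 with $\Sigma=I$, and condition on $\mathbf W$. Suppose that all signals equal a known $\theta$, that $\min_i|W^{(i)}\theta|=(1+o(1))\mu$, and that
$$\mu^2\log n\to0,\qquad k\mu^2/\log d\to\infty,\qquad \mu^2B/d\to\rho\in(0,\infty).$$
For each $\rho'\in(0,\rho)$, there is a $B$-bit protocol whose output is, up to distance $o(1)$, a subset of the support containing each element independently with probability $1-2^{-\rho'}$.

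Here $A$ is determined by the number $r$ of signals. Theorems 3.1 and 3.3 place the best distributed experiment between two binomial experiments with $r$ trials, whose success probabilities are both arbitrarily close to $1-2^{-\rho}$.

For arbitrary signals, two rounds suffice at a logarithmic loss. Let $\vartheta=C\log d/m$.

**Theorem 3.4.** Assume Condition 2.1 with $\Sigma$ known, $d\ge n$, $m\ge C\log d$ and $B\ge Csk\log^2d$. Put $u=cmB/(d\log^3d)$. There are full sample estimates $\hat\theta_j$ and a two-round $B$-bit protocol such that, with probability $1-o(1)$:

1. $\max_j|\hat\theta_j-\theta_j|^2\le\vartheta/k$;
2. the protocol outputs exactly the pairs $(j,\hat\theta_j)$ with $|\hat\theta_j|^2>16\vartheta/k$ and $U_j\le q_j$.

Here the $U_j$ are independent public uniform variables, $q_j=1$ if $|\hat\theta_j|^2>16\vartheta$, and $q_j=1\wedge u|\hat\theta_j|^2$ otherwise.

The sampled values are thus observed with the accuracy of the undivided data. Only signals of size $O(\sqrt{\log d/n})$ are excluded from sampling.

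## 4 Consequences for Distributed Inference

### 4.1 The Limit on the Number of Subsamples

**Corollary 4.1.** Fix $\epsilon>0$, and let $\Sigma=I$, $B\ge1$ and $s\log d\le m$. Suppose that either

- (a) Condition 2.2 holds and $sB\le d^{1-\epsilon}$, or
- (b) $d\ge n$ and $s^2B\le d^{1-\epsilon}$.

For every test of $H_0:\beta_0=0$ based on a $B$-bit protocol, there is a parameter satisfying Condition 2.1 with
$$|\beta_0|\ge c_\epsilon\,\frac{sk\log d}{n}$$
at which the power exceeds the size by at most $o(1)$. The constant $c_\epsilon>0$ depends only on $\epsilon$.

If $ks\log d/\sqrt n\to\infty$, such tests miss alternatives much larger than $n^{-1/2}$. The order of the limit in Battey et al. therefore cannot be improved by another statistic, by interaction, or by much longer messages. Case (b) does not need Theorem 3.1 and has a short direct proof.

### 4.2 Confidence Intervals with Unknown Sparsity

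Let $\Sigma=I$ and consider the natural parameter
$$\psi=-\beta_0/\sigma^2=(V^{-1})_{12}+\sum_j\theta_{j1}\theta_{j2}.$$
An interval is *honest* if it covers $\psi$ with probability at least $0.95$ at all parameters satisfying Condition 2.1. Here $s$ is only an upper bound, and the true number of signals may be much smaller. Define
$$H(A;u,v)=\Bigg[\bigg\{\frac1u\sum_{j:\,|\theta_j|^2\le1/(u\vee v)}\theta_{j1}^2\wedge\theta_{j2}^2\bigg\}^{1/2}+\frac1u\Bigg]\wedge\frac sv .$$

**Theorem 4.2.** Assume Conditions 2.1 and 2.2, with $\Sigma=I$, $2\le s\le\sqrt n/\log d$, $m\ge C\log d$ and $B\ge Csk\log^2d$.

(a) Take any $(V,A)$ with at most $s/2$ signals and $\sum_j|\theta_j|^2\le1/2$, and choose the positions at random. With probability at least $1/2$, every honest $B$-bit interval has length at least
$$c\Big\{n^{-1/2}+1\wedge H\Big(A;\frac{CmB}{d},\,Cm\log n\Big)\Big\}.$$

(b) There is an honest two-round $B$-bit interval that, at every parameter and with probability at least $0.95$, has length at most
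$$C\Big\{n^{-1/2}+H\Big(A;\frac{cmB}{d\log^3d},\,\frac{cm}{\log d}\Big)\Big\}.$$

**Remark 4.3.** Take $s=\lfloor\sqrt n/\log d\rfloor$ and $k\gg\log d\log n$. Suppose there are $r\le s/2$ signals, with $r$ unknown. In the worst case over their values, the budget needed for length $O(n^{-1/2})$ is
$$d\Big\{\frac k{\sqrt n}+\frac{rk^2}n\wedge k\sqrt{\frac rn}\Big\}$$
up to logarithmic factors. Indeed, the sum in $H$ is at most $r/(u\vee v)$, and equal signals attain this order. The first term is the cost of verifying that no further signals are present. It dominates when $k\le\sqrt n/r$. Up to logarithms, this is the range in which the DC test would be valid if $r$ were known.

## 5 Discussion

The sampling theorem explains the DC limit. With short messages the sample contains no signal of size below a small multiple of $\sqrt{\log d/m}$, and $s$ such signals can move $\beta_0$ by order $s\log d/m$. With longer messages, estimating this contribution becomes a problem in survey sampling.

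The results have several limitations. The exponent $C_0$ is large: our proof permits $300$, and we have not optimized it. Some separation between $d$ and $s$ is necessary, because many weak signals can be detected in aggregate. The converses assume that $\Sigma$ is known, and Theorem 4.2 assumes $\Sigma=I$. The exact constant is attained only for equal signals. We do not know which retention functions can be attained simultaneously for signals of different sizes.

## 6 Proofs

### 6.1 A General Simulation Theorem

Let machine $i$ hold an input with null law $Q_i$. For $j\le d$ and $\theta$ in a finite set $\mathcal T$ of *marks*, let $\ell_{ij\theta}$ be a function of that input with null mean one. A *configuration* $\zeta$ is a finite multiset of pairs $(j,\theta)$. Under $P_\zeta$ the inputs are independent, and input $i$ has $Q_i$-density proportional to $\prod_{(j,\theta)\in\zeta}\ell_{ij\theta}$.

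**Theorem 6.1.** Let $N\ge2$, $k\vee s\vee|\mathcal T|\le N$, $d\ge N^{70}$ and $1/N\le\ell_{ij\theta}\le N$. Suppose there are numbers $\chi(\theta)\le N$ such that, for every $i$, $\theta$ and law $Q'$,
$$\sum_j(g_j-1-\log g_j)\le\chi(\theta)\,\mathrm{KL}(Q'\|Q_i),\qquad g_j=E_{Q'}\ell_{ij\theta}.\tag{6.1}$$
Put $p(\theta)=1-2^{-\chi(\theta)B/d}$. For every $B$-bit protocol there is a kernel with the following property. For every multiset $A$ of at most $s$ marks, placed at independent uniform positions, the kernel maps a $p$-sample of $A$ to within $O(1/N)$ of the transcript law.

Fix the public coins. Include the private coins and one extra uniform variable in each input, so that $Q_i$ has no atoms. A partial transcript $o$ then specifies a product of input sets, and the inputs remain independent given $o$. Let $o_0$ be the empty transcript. Suppressing the mark, define
$$g_{ij}(\zeta,o)=E_\zeta[\ell_{ij\theta}\mid o],\qquad
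\lambda_j(\zeta,o)=\frac{P_{\zeta+(j,\theta)}(o)}{P_\zeta(o)}=\prod_i\frac{g_{ij}(\zeta,o)}{g_{ij}(\zeta,o_0)}.$$
Put $\eta=N^{-60}$ and $\gamma=6N^{-25}$. The next lemma is proved in the appendix.

**Lemma 6.2.** The speaker can append a label from a countable set to each bit so that the following hold for all marks and all configurations $\zeta,\zeta'$ of size at most $s$.

(i) At every $o$, $\ \mathrm{av}_j|\log\lambda_j(\zeta,o)-\log\lambda_j(\zeta',o)|\le\gamma$.

(ii) At every $o$, $\ \mathrm{Var}_\zeta(\mathrm{av}_j\,c_j\ell_{ij\theta}\mid o)\le4N^5\eta$ for all $i$ and all $|c_j|\le1$.

(iii) With $P_\zeta$-probability $1-O(1/N)$, the final transcript satisfies, for all marks,
$$\mathrm{av}_j\log\lambda_j(\emptyset,o)\ge-(1+3N^{-2})\,\chi(\theta)B\log2/d-2N^{-2}.$$

*Proof of Theorem 6.1.* We simulate the refined protocol and then discard the labels. Write $A=\{\theta_1,\dots,\theta_r\}$.

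**Step 1: a simulation that uses all signals.** The simulation starts with no signals and inserts each one when the transcript begins to favor its position. Give signal $l$ an independent uniform variable $U_l\in[0,1]$. Start with $\zeta_0=\emptyset$ and, for each mark, weights $w_j(0)=1$.

At step $t$, draw $o_t$ from $P_{\zeta_{t-1}}(\cdot\mid o_{t-1})$. For each mark set
$$\Lambda_j(t)=\frac{\lambda_j(\zeta_{t-1},o_t)}{\lambda_j(\zeta_{t-1},o_{t-1})},\qquad w_j(t)=w_j(t-1)\Lambda_j(t)\wedge N^2,\qquad y_j(t)=w_j(t-1)\Lambda_j(t)-w_j(t).$$
The ratio $\Lambda_j(t)$ has conditional mean one. It is at most $N^2$, because only one machine speaks. After the last step $T$, add a closing step with $o_{T+1}=o_T$, $w_j(T+1)=0$ and $y_j(T+1)=w_j(T)$.

For each mark, lay intervals of lengths $y_j(t)/d$ end to end from zero, ordered by $t$ and then by $j$. If $U_l$ lies in the interval $(t,j)$ of its mark, *place* signal $l$ at time $t$ by adding $(j,\theta_l)$ to $\zeta_t$. The total length of the intervals of a mark is $1+R$, where
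$$R=\sum_t\mathrm{av}_j\,w_j(t-1)\{\Lambda_j(t)-1\}.$$

**Step 2: the total length is close to one.** We show that $ER^2\le84N^{-6}$. Condition on the $U_l$. The placement times are then stopping times, and they divide the run into at most $2N$ stretches of constant configuration.

Consider one stretch, with configuration $\zeta$. Put $g_{ij}(t)=g_{ij}(\zeta,o_t)$ and $c_{ij}(t)=w_j(t)/g_{ij}(t)\le N^3$. Use the inner product $\langle a,b\rangle=\sum_i\mathrm{av}_j\,a_{ij}b_{ij}$ and its norm. The increment of $R$ is $\langle c(t-1),g(t)-g(t-1)\rangle$.

The process $g$ is a martingale with $\|g\|^2\le N^3$. Each $N^2-w_j$ is a submartingale with values in $[0,N^2]$. Along any increasing sequence of stopping times in the stretch, it follows that
$$E\sum\|\Delta g\|^2\le N^3,\qquad E\sum(\Delta w_j)^2\le N^4.$$
Since $|\Delta c_{ij}|\le N|\Delta w_j|+N^4|\Delta g_{ij}|$, we obtain $E\sum\|\Delta c\|^2\le4N^{11}$.

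Divide the stretch into epochs. An epoch that begins at $t_0$ ends as soon as $\|c(t)-c(t_0)\|^2>\sqrt\eta$, or when the stretch ends. The expected number of epochs is at most $5N^{11}/\sqrt\eta$.

Within an epoch, write $c(t-1)=c(t_0)+\{c(t-1)-c(t_0)\}$. This splits $R$ into two martingales. By Lemma 6.2(ii) and independence of the machines, the first gains conditional variance at most $kN^6\cdot4N^5\eta\le4N^{12}\eta$ per epoch. The second has variance at most $\sqrt\eta N^3$ over the stretch. The stretch therefore contributes at most $42N^{23}\sqrt\eta$ to $ER^2$. Summing over stretches proves the claim.

**Step 3: the simulation has nearly the true law.** A *history* specifies the transcript, and a time $t_l$ and position $j_l$ for every signal. Its probability under the simulation is at most
$$\prod_l\frac{y_{j_l}(t_l)}d\ \prod_tP_{\zeta_{t-1}}(o_t\mid o_{t-1}).\tag{6.2}$$

We attach times to the true experiment as well. Given the true positions and transcript, go through the steps in order, computing the weights as in Step 1. At step $t$, leave each unplaced signal $l$ unplaced with probability $w_{j_l}(t)/\{w_{j_l}(t-1)\Lambda_{j_l}(t)\}$, independently, and place it otherwise.

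Order the signals by placement time, breaking ties by their original indices. Let $\zeta^{(h)}$ consist of the first $h$, and put $\hat\lambda_j(t)=\prod_{t'\le t}\Lambda_j(t')$. The true probability of the history is
$$d^{-r}P_{\zeta^{(r)}}(o_T)\prod_l\frac{y_{j_l}(t_l)}{\hat\lambda_{j_l}(t_l)}.\tag{6.3}$$
Two telescoping identities hold:
$$\prod_tP_{\zeta_{t-1}}(o_t\mid o_{t-1})=\frac{P_{\zeta^{(r)}}(o_T)}{\prod_l\lambda_{j_l}(\zeta^{(l-1)},o_{t_l})},\qquad
\frac{\hat\lambda_j(t_l)}{\lambda_j(\zeta^{(l-1)},o_{t_l})}=\prod_{h<l}\frac{\lambda_j(\zeta^{(h-1)},o_{t_h})}{\lambda_j(\zeta^{(h)},o_{t_h})}.\tag{6.4}$$
All factors belonging to signal $l$ carry the mark $\theta_l$.

For each mark, let $D_h$ be the set of $j$ for which the $h$th factor in the last product has absolute logarithm above $N^{-3}$. Lemma 6.2(i) gives $|D_h|/d\le N^3\gamma$. Call a history *good* if $j_l\notin D_h$ whenever $h<l$. For a good history, (6.2) is at most $e^{1/N}$ times (6.3).

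It remains to show that the simulation usually produces a good history. Fix one signal and consider the run without it. That run is independent of the signal's uniform variable, and it can be coupled to agree with the full run until the signal is placed. The signal is therefore never placed with probability at most $E|R|=O(N^{-3})$, where $R$ belongs to the reduced run.

In the reduced run, $D_h$ is determined at time $t_h$. For $t\ge t_h$, the process $w_j(t)+\sum_{t_h\le t'\le t}y_j(t')$ is a martingale with initial value at most $N^4$. Hence the intervals with $j\in D_h$ and $t\ge t_h$ have expected total length at most $N^7\gamma$. This bounds the probability that our signal lands in one of them.

Summing over signals and over $h$, the simulation produces a good history with probability $1-O(1/N)$. Its transcript law is thus within $O(1/N)$ of the true law.

**Step 4: only sampled signals are used.** For each mark, let $\kappa=\sum_{t\le T}\mathrm{av}_j\,y_j(t)$ be the length laid out before the closing step. Then
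$$\kappa+\mathrm{av}_j\,w_j(T)=1+R.$$
Capping a weight lowers its logarithm by $\log(1+y_j(t)/N^2)\le y_j(t)/N^2$. Jensen's inequality gives
$$\mathrm{av}_j\,w_j(T)\ge\exp\{\mathrm{av}_j\log\hat\lambda_j(T)-\kappa/N^2\}.$$
Telescoping as in (6.4) and applying Lemma 6.2(i),
$$\mathrm{av}_j\log\hat\lambda_j(T)\ge\mathrm{av}_j\log\lambda_j(\emptyset,o_T)-(s+1)\gamma.$$

By Steps 2 and 3, with probability $1-O(1/N)$ the simulation satisfies the bound in Lemma 6.2(iii) and has $|R|\le N^{-2}$ for every mark. On this event $\kappa\le2$. Using $e^{-x}-e^{-(1+\delta)x}\le\delta$ for $x,\delta\ge0$, we conclude that
$$\kappa\le p(\theta)+O(N^{-2})\quad\text{for every mark }\theta.$$
So, with probability $1-O(1/N)$, no signal with $U_l>p(\theta_l)$ is placed before the closing step. Omitting those signals then leaves the transcript unchanged.

The remaining signals form a $p$-sample. The kernel gives each of them an independent $U_l$ uniform on $[0,p(\theta_l)]$ and runs Step 1. ∎

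Only finitely many original blackboard contents and multisets occur. The admissible kernels therefore form a nonempty compact convex set. Taking its element of least Euclidean norm makes the kernel measurable in the public coins and in any other variables held fixed.

### 6.2 Proofs for Section 3

*Proof of Theorem 3.1.* Drawing the positions independently changes the law by at most $s^2/d$. Signals with $\mu^2>c_0\log d$ are always retained, so the kernel can draw their positions. They then add a known matrix to the data, and we treat that addition as part of the protocol. It remains to handle the other signals.

*Rounding.* Since $\mu$ is a seminorm on $\mathbb R^2$, their possible values are covered by $O(n^4\log d)$ closed cells of $\mu$-diameter $n^{-2}$. Replace each value by a point of its cell that minimizes $\mu$. This does not increase $p$. For distinct positions it changes the data law by KL at most $Mks\,n^{-4}/2$, hence by distance $O(1/n)$.

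*Clipping.* Put $\tau=\sqrt{8\log n}$ and $a=\mu^2+2\mu\tau$. With $Z^{(i)}_j$ denoting column $j$, define
$$\xi_{ij\theta}=(W^{(i)}\theta)^TZ^{(i)}_j-|W^{(i)}\theta|^2/2 .$$
Let $\bar\xi$ be $\xi$ clipped to $[-a/2,a/2]$, and let $\ell_{ij\theta}=e^{\bar\xi_{ij\theta}}/E_0e^{\bar\xi_{ij\theta}}$, where $E_0$ refers to the model without signals.

For independent uniform positions, $E\Sigma_{JJ'}^2\le M/d$. Except with probability $Ms^2/\sqrt d$, all pairs of signal positions therefore have $|\Sigma_{jj'}|\le d^{-1/4}$. Fix such positions, and put $\delta=sd^{-1/4}$. Condition 2.2 gives $\delta n^2\log d\le n^{-4}$.

At most $n^2$ nonconstant variables $\xi$ belong to the signals. Let $z$ denote their standardizations under the null law. The covariance of the $z$ is within $\delta$ of the identity in operator norm. Consequently the true likelihood ratio is $\exp\{\sum\xi+O(n^{-4})\}$. Under the true law each $z$ has variance one and mean $|W^{(i)}\theta|+O(n^{-4})$, so each $\xi$ is clipped with probability $O(n^{-4})$.

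The null density of the $z$ is at most $\{(1+\delta)/(1-\delta)\}^{n^2/2}$ times that of $N(0,(1+\delta)I)$. Also $e^{\bar\xi}\le e^\xi+1\{z<-\tau\}$. Together these give
$$E_0\exp\Big(\sum\bar\xi\Big)\le1+O(n^{-2}).$$
Where no clipping occurs, the density of $P_\zeta$ is thus at least $1-O(n^{-2})$ times the true density. The two laws are within $O(n^{-2})$.

*Verification of (6.1).* The function $\ell_{ij\theta}$ lies in $[e^{-a},e^a]$ and is $\mu e^a$-Lipschitz in column $j$. Talagrand's (1996) inequality states that a Gaussian law $Q$ with covariance norm $\|\Sigma\|$ can be coupled to any $Q'$ with mean squared distance at most $2\|\Sigma\|\mathrm{KL}(Q'\|Q)$. Hence
$$\sum_j(g_j-1)^2\le2\|\Sigma\|\mu^2e^{2a}\,\mathrm{KL}(Q'\|Q_i).$$
Since $g-1-\log g\le e^{2a}(g-1)^2/2$ for $g\ge e^{-a}$, (6.1) holds with $\|\Sigma\|\mu^2e^{4a}\le\chi(\theta)$. For small $c_0$ and large $C_0$, Theorem 6.1 applies with $N=d^{1/70}\ge n$. ∎

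*Proof of Theorem 3.3.* Let $\mu_*=\min_i|W^{(i)}\theta|$. By projecting and mixing with private noise, each machine reduces column $j$ to a unit-variance normal variable $z_{ij}$. Its mean is $\mu_*$ on the support and zero elsewhere.

Let $q=P\{N(0,1)>\tau\}$, where now $\tau\to\infty$ so slowly that $\mu\tau\to0$, $\tau^2\le n$ and $qk\mu^2/\log d\to\infty$. On the support, the indicator $1\{z_{ij}>\tau\}$ has mean $q\{1+(1+o(1))\mu\tau\}$. Its null entropy $h$, and the divergence $I$ of its null law from its signal law, satisfy
$$h=(1+o(1))\,q\tau^2/2,\qquad I=(1+o(1))\,\mu^2h .$$

The machines speak in turn. Each posts the indicators of the active coordinates, using a Shannon code for their null law. A coordinate is discarded when its accumulated log likelihood ratio falls below $-b$, where $b=\rho'\log2$.

By a change of measure, a signal is discarded with probability at most $e^{-b}$. The Hellinger affinity of one indicator is $1-(1/4+o(1))I$. A null coordinate therefore survives all machines with probability at most $e^{b/2-(1/4+o(1))kI}=o(1/d)$.

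The overshoot at $-b$ is $o(1)$. By Wald's identity, a null coordinate is examined at most $(b+o(1))/I$ times on average, at an expected cost of at most $(1+o(1))\rho'/\mu^2$ bits. The costs of different coordinates are independent and are each $O(n^2)$, and coding adds at most $k$ bits. By Hoeffding's inequality the total is below $B$ with probability $1-o(1)$. The protocol stops if it reaches the budget.

Signals survive independently, with a common known probability of at least $1-e^{-b}$. Further thinning gives the stated law. ∎

*Proof of Theorem 3.4.* Each machine regresses $(\Sigma^{-1}Z)_j$ on $W$ and rounds the estimate to a grid of mesh $1/n$. Let $\hat\theta_j(t)$ be the average over the first $t$ machines, and put $\hat\theta_j=\hat\theta_j(k)$.

With probability $1-o(1)$, all matrices $W^{(i)T}W^{(i)}/m$ have eigenvalues in $[1/4,4]$. Gaussian tail bounds then show that all local estimates are bounded and that
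$$|\hat\theta_j(t)-\theta_j|^2\le\vartheta/t\quad\text{for all }j\text{ and }t,\tag{6.5}$$
again with probability $1-o(1)$.

In the first round, the first $t_j=k\wedge\lfloor32\vartheta u/U_j\rfloor$ machines post their estimates of $\theta_j$. Coordinate $j$ is flagged if $t_j\ge1$ and $|\hat\theta_j(t_j)|^2>\vartheta/t_j$. Machine 1 also flags every $j$ with $|\hat\theta_j(1)|^2>\vartheta$. In the second round, all machines post their estimates for the flagged coordinates.

By (6.5), only signals are flagged. Moreover, $|\hat\theta_j|^2\ge16\vartheta/t$ implies $|\hat\theta_j(t)|^2>\vartheta/t$. Machine 1 therefore flags every $j$ with $|\hat\theta_j|^2>16\vartheta$. Every other coordinate in the required output has $t_j\ge16\vartheta/|\hat\theta_j|^2$, so it is flagged too. The output can thus be computed from the blackboard.

Finally, $Et_j\le32\vartheta u(1+\log k)$, and each posted number takes $O(\log d)$ bits. By Bernstein's inequality, the cost is $O(du\log^3d/m+sk\log^2d)$ with probability $1-o(1)$. This is at most $B/2$ for suitable constants. ∎

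### 6.3 Proofs for Section 4

*Proof of Corollary 4.1.* Take $V=I$. Compare the model without signals to the model with $s$ signals $\delta(1,1)^T$ at random positions, where $\delta^2=c'\log d/m$ and $c'\le1/2$. In the second model Condition 2.1 holds and $\beta_0=-s\delta^2/(1+s\delta^2)$.

A chi-square tail bound gives $\mu^2\le20c'\log d$ with probability $1-o(1)$. If $c'$ is small in terms of $\epsilon$, this implies $\mu^2\le c_0\log d$ and $\chi\le d^{\epsilon/2}$. In case (a), the sample is empty with probability at least $1-s\chi B/d=1-o(1)$, and Theorem 3.1 applies.

In case (b), use the clipped model above. Its error is $O(n^{-2})$ for distinct positions because $\Sigma=I$. Fix the public coins. For an unoccupied position $j$, the transcript laws satisfy
$$\mathrm{KL}(P_\zeta\|P_{\zeta+(j,\theta)})=\sum_iE_\zeta(g_{ij}-1-\log g_{ij}).$$
Apply (6.1) to the unoccupied columns. The sum over such $j$ is at most $\chi$ times the entropy of the transcript, hence at most $\chi B$. Now add the signals one at a time. Pinsker's inequality and the triangle inequality bound the total distance by $s\sqrt{\chi B/(d-s)}=o(1)$. ∎

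*Proof of Theorem 4.2(a).* Suppose a mixture of admissible parameters has transcript law within $0.1$ of the given one. Suppose also that it puts mass at least $0.9$ on values of $\psi$ at distance at least $L$ from the given value. Under the given parameter, an honest interval then contains a point that far away with probability at least $0.75$. It has length at least $L$ with probability at least $0.7$. We construct three such mixtures.

First, move $V^{-1}$ a fraction $c/\sqrt n$ of the way toward a matrix with unit diagonal and off-diagonal entries $\pm1/2$. One of the two signs changes $\psi$ by at least $c/(2\sqrt n)$. The full data have KL divergence $O(c^2)$. This gives the term $n^{-1/2}$.

For the other two, put $u=CmB/d$ and $v=Cm\log n$. With probability $1-o(1)$, we have $\mu(\theta)^2\le4m|\theta|^2$ for all $\theta$. For large $C$, (3.1) then gives
$$p(\theta)\le\bar p(\theta):=u|\theta|^2/2\le1/2\qquad\text{whenever }|\theta|^2\le1/(u\vee v).$$
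By Theorem 3.1, it suffices to compare samples.

Second, insert $r_0=\lfloor s/2\rfloor\wedge\lceil v/u\rceil$ signals $\delta(1,1)^T$, with $\delta^2=c/(u\vee v\vee r_0)$. The probability that any of them is retained is at most $2c$. They change $\psi$ by $r_0\delta^2\ge(c/3)\min\{1,1/u,s/v\}$.

Third, consider the signals with $|\theta_j|^2\le1/(u\vee v)$, and put $f_j=\theta_{j1}\theta_{j2}$. For these,
$$f_j^2/\bar p_j\ge(\theta_{j1}^2\wedge\theta_{j2}^2)/u,\qquad |f_j|\le|f_j|/\bar p_j\le1/u .$$
Choose the sign of $f_j$ that carries at least half of $\sum f_j^2/\bar p_j$, and let $S^2$ be its share. If $S\le800/u$, the second construction already gives the claim.

Otherwise, delete each signal of that sign independently with probability $\epsilon_j=|f_j|/(20\bar p_jS)$. This multiplies its retention probability by $1-\epsilon_j$. The sample laws have KL divergence at most $2\sum\bar p_j\epsilon_j^2=1/200$, so their distance is at most $0.05$. The absolute change in $\psi$ has mean $S/20$ and variance at most $S/(20u)$. By Chebyshev's inequality it is at least $S/40$ with probability at least $0.9$. ∎

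*Proof of Theorem 4.2(b).* Run the protocol of Theorem 3.4, with its value of $u$. Use a further $O(k\log n)$ bits to compute the sample covariance $\hat V$ to accuracy $1/n$. Let $\mathcal J=\{j:|\hat\theta_j|^2>16\vartheta/k\}$ and $\hat f_j=\hat\theta_{j1}\hat\theta_{j2}$. Uniformly over the model,
$$(\hat V^{-1})_{12}+\sum_{j\in\mathcal J}\hat f_j=\psi+O_P(n^{-1/2}).\tag{6.6}$$
Indeed, over the support the term linear in the estimation errors has conditional variance $O(1/n)$. The quadratic term, the rounding and the omitted signals contribute $O(s\log d/n)=O(n^{-1/2})$.

Let $\hat\psi$ be the left side of (6.6) with the sum replaced by $\sum\hat f_j/q_j$ over the output. Given the data, this estimate of the sum is unbiased, with variance at most
$$S^2=\sum_{j\in\mathcal J,\ q_j<1}\hat f_j^2/q_j .$$
Let $\hat S^2$ be the sum of $\hat f_j^2/q_j^2$ over output coordinates with $q_j<1$. Its terms are at most $u^{-2}$, so it has mean $S^2$ and variance at most $S^2/u^2$. With conditional probability at least $0.98$, the sampling error is therefore at most $10S$ and $|\hat S-S|\le10/u$.

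We report the intersection of two intervals. The first is $\hat\psi\pm C(n^{-1/2}+\hat S+1/u)$. The second is centered at the left side of (6.6) with only the terms $q_j=1$ included, and has radius $C(n^{-1/2}+s\vartheta)$. Each excluded term is at most $8\vartheta$ in absolute value. For large $C$, the intersection is honest.

By (6.5), every $j\in\mathcal J$ with $q_j<1$ is a signal with $|\theta_j|^2\le(2/u)\wedge32\vartheta$. For such $j$,
$$u\hat f_j^2/q_j\le2(\theta_{j1}^2\wedge\theta_{j2}^2)+2\vartheta/k.$$
Since $\sqrt{s\vartheta/(ku)}\le s\vartheta/k+1/u$, the length is at most $C\{n^{-1/2}+H(A;u/2,1/(32\vartheta))\}$ on the same event. ∎

## Appendix A: Proof of Lemma 6.2

**Stable sets.** Fix a machine and write $Q=Q_i$. Let $\Phi=(\ell_{ij\theta}-1)_{j,\theta}$, with squared norm $\|\Phi\|^2=(dN^3)^{-1}\sum_{j,\theta}\Phi_{j\theta}^2\le1$. For $0\le f\le1$ with $Qf=\int f\,dQ>0$, define
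$$\phi(f)=\frac{Q(f\Phi)}{Qf},\qquad F(f)=\log Qf+\|\phi(f)\|^2/\eta .$$
We identify sets with their indicators. Call $E$ *stable* if $F(f)\le F(E)$ for all $f\le1_E$.

If $E$ is stable, differentiating $F(1_E-\epsilon f)$ at zero gives $\langle\phi(E),\phi(E)-\phi(f)\rangle\le\eta/2$. Consequently, for all $f\le1_E$,
$$\|\phi(f)\|^2\ge\|\phi(E)\|^2-\eta,\qquad \|\phi(f)-\phi(E)\|^2\le\eta\Big(1+\log\frac{Q(E)}{Qf}\Big).\tag{A.1}$$

Since $(g-1)^2\le2N^2(g-1-\log g)$ for $0<g\le N$, (6.1) implies
$$\mathrm{av}_j(g_j-1)^2\le2N^3\,\mathrm{KL}(Q'\|Q)/d.\tag{A.2}$$
Thus $\|\phi(f)\|^2\le(2N/d)\log(1/Qf)$, and the whole space is stable, with $F=0$.

Every set $G$ of positive measure contains a set that maximizes $F$ over $f\le1_G$. This follows from Lyapunov's convexity theorem: for atomless $Q$, the range of $(Qf,Q(f\Phi))$ is compact and is attained by indicators. A maximizer is stable and has measure at least $e^{-1/\eta}Q(G)$.

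Starting from $G_1=G$, repeatedly remove a maximizer $E_h$ from $G_h$, leaving $G_{h+1}$. Up to a null set, this partitions $G$ into stable sets with $F(E_h)\ge F(G_h)$. For an input drawn from $Q(\cdot\mid G)$, let $h$ be the index of its set and put $D=\log\{Q(G)/Q(G_h)\}$. Then $P(D>x)\le e^{-x}$, so $Ee^{D/2}\le2$.

**The refinement.** Each machine remembers its latest stable set $E$, initially the whole space. Suppose a bit reduces its input set to $G$ with $Q(G)<e^{-N^2}Q(E)$. The machine then appends its index in the above partition of $G$, and that part becomes its new stable set. After every step, its input set has relative measure at least $e^{-N^2}$ in a stable set.

**Parts (i) and (ii).** Under $P_\zeta(\cdot\mid o)$, the input has density proportional to some $f\le1_E$ with $Qf\ge e^{-N^2}N^{-2s}Q(E)$. Since $1+2s\log N\le N^2$, (A.1) gives
$$\|\phi(f)-\phi(E)\|^2\le2\eta N^2.$$
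It follows that $\mathrm{av}_j|g_{ij}(\zeta,o)-g_{ij}(\zeta',o)|\le3N^{5/2}\sqrt\eta$. The logarithm is $N$-Lipschitz on $[1/N,N]$. Summing over machines, at both $o$ and $o_0$, proves (i).

For (ii), let $L=\mathrm{av}_j\,c_j\ell_{ij\theta}$ and let $L_0$ be its mean under $Q(\cdot\mid E)$. Let $\pi$ be the $P_\zeta(\cdot\mid o)$-probability of $\{L-L_0>x\}$, or of $\{L-L_0<-x\}$. Applying (A.1) to $f$ restricted to this event gives
$$x^2\le N^3\eta\{2N^2+\log(1/\pi)\}.$$
Integrating the two tails bounds the second moment of $L-L_0$ by $N^3\eta(2N^2+2)\le4N^5\eta$.

**Part (iii).** Let $J$ be the sum, over the original bits, of $-\log P_\emptyset(\text{bit}\mid\text{refined past})$. Each bit has at most two values, so $E_\emptyset e^J\le2^B$. The number $\nu$ of labels is at most $J/N^2$.

Consider a move from a stable set $E$, through $G$, to $E_h$. By the first inequality in (A.1),
$$F(E_h)\ge F(G_h)\ge F(E)-\log\frac{Q(E)}{Q(G)}-D-1.$$
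Summing over moves and machines, and using $\|\phi\|\le1$, we obtain
$$-\log P_\emptyset(o)\le J+\sum_{\text{labels}}(D+1)+k/\eta .$$
The product of $e^{D/2}/2$ over the labels has null mean at most one. Two applications of Markov's inequality show that, outside an event of null probability $2e^{-N^4}$,
$$J\le B\log2+N^4,\qquad \sum_{\text{labels}} D\le2\nu\log2+2N^4.$$
On the same event,
$$-\log P_\emptyset(o)\le(1+3N^{-2})B\log2+2N^{61}.\tag{A.3}$$

Write $g_{ij}=g_{ij}(\emptyset,o)$. The divergences of the conditional input laws from the $Q_i$ sum to $-\log P_\emptyset(o)$. Hence (6.1) gives
$$\mathrm{av}_j\log\lambda_j(\emptyset,o)\ge\sum_i\mathrm{av}_j(g_{ij}-1)+\frac{\chi(\theta)}d\log P_\emptyset(o).\tag{A.4}$$

Let $\pi$ now be the null probability that the first term on the right is below $-N^{-2}$. Condition the inputs on this event. The divergences of their marginal laws sum to at most $\log(1/\pi)$. By (A.2) and Cauchy–Schwarz, $N^{-4}\le2N^4\log(1/\pi)/d$, so $\pi\le e^{-N^4}$.

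Combining this with (A.3) and (A.4), the bound in (iii) fails for some mark with null probability at most $(N+2)e^{-N^4}$. Finally, $dP_\zeta/dP_\emptyset\le N^{2ks}\le e^{N^3}$, which proves (iii). ∎
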